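# Minimax Rates for Differentially Private Estimation of Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes processes are often fitted to confidential event streams. Zuo, Liu, Zhao and Zha proposed private algorithms for this task, but their error bounds do not decrease as more data arrive. We determine the optimal rate. For $d$ variates, $p$ lags, rank $r$ and a sufficiently long observation time $T$, the minimax squared error under $(\epsilon,\delta)$-differential privacy is $r\{dp/T+(dp/T\epsilon)^2\}$, up to logarithmic factors in the second term. This holds for all $0\le\delta\le\epsilon^2$. There is no logarithmic gap under concentrated privacy, or when $d$ is fixed. For fixed $d$ we also obtain the sharp rate $T^{-2\beta/(2\beta+1)}+(T\epsilon)^{-2\beta/(\beta+1)}$ for $\beta$-smooth excitement functions. All our algorithms are private on every input.

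## 1 Introduction

The Hawkes process (Hawkes, 1971) describes events that trigger further events. When these events are hospital visits or payments, a fitted model should not reveal whether a particular one occurred. Differential privacy (Dwork et al., 2006) formalizes this requirement.

Zuo et al. (2022) defined privacy through bin counts and analyzed noisy versions of projected and conditional gradient descent. With the parameter radius fixed, they bound the excess least squares loss by
$$O\big(\sqrt{d(dp+1)}\,\epsilon^{-1}\log(1/\delta)\big)\quad\text{and}\quad O\big((dp+1)^{1/3}\epsilon^{-2/3}\log(1/\delta)\big),$$
respectively. Neither bound decays with the number of bins, so neither gives consistency. Their privacy proofs also require an assumption on the data.

The main difficulty is that an event is both a response and a covariate for an unbounded number of later events. We handle it by downweighting times whose recent past is crowded. The weights are predictable, so they bound the sensitivity without biasing the estimating equation. For lower bounds, we show that the derivative of an estimator's mean is determined by its response to one additional cascade of events. Privacy limits that response.

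Our contributions are as follows.

1. We give two efficient private algorithms, for bounded and for low rank parameters (Theorems 1–4).
2. We show that pure privacy attains the same dependence on dimension and rank, up to logarithms, using an inefficient algorithm (Theorem 5).
3. We prove matching lower bounds (Theorem 6). The resulting minimax rates are our main result (Corollary 7).
4. For the empirical objective of Zuo et al. with $n$ bins, we improve their first bound by a factor $\sqrt{p/(n-p)}$, under one extra condition that cannot be dropped (Theorem 9).

Section 2 reviews background and Section 3 defines privacy. Section 4 presents the algorithms and guarantees, and Section 5 discusses their limits.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_{\rm op},\|\cdot\|_{\rm F},\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a finite set, $|\cdot|$ is its size. For a matrix of functions, $\|H\|^2=\sum_{i,j}\int h_{ij}^2$. Positive constants $c,C$ depend only on the parameters $L,L',\beta$ introduced below. Constants $c_d,C_d$ may also depend on $d$.

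## 2 Background

$\diamond$ **Hawkes process.** We take the memory length as the unit of time. A $d$-variate Hawkes process $N$ has intensities
$$\lambda_i(t)=\eta_i+\sum_{j=1}^d\int h_{ij}(t-u)\,N_j(du),$$
where the excitement function $H=(h_{ij})\ge0$ vanishes outside $(0,1]$. If $A=\int H$ has spectral radius below one, there is a stationary version with mean rates $\Lambda=(I-A)^{-1}\eta$.

This version is a superposition of independent clusters (Hawkes and Oakes, 1974). Roots of type $i$ arrive at Poisson rate $\eta_i$, and a point $(u,j)$ has Poisson children of type $i$ with intensity $h_{ij}(\cdot-u)$. We write $\Gamma_{t,i}$ for a cluster with root $(t,i)$.

Non-private least squares estimation is studied by Reynaud-Bouret and Schbath (2010), Hansen et al. (2015) and Kirchner (2017), and with low rank by Bacry et al. (2020). Our weights follow the idea of self-weighted autoregression (Ling, 2005). Davis and Kresin (2026) study general predictable estimating equations for Hawkes processes.

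$\diamond$ **Differential privacy.** We use the following standard facts.

- Laplace noise of scale $S/\epsilon$ makes a statistic of $\ell_1$ sensitivity $S$ $(\epsilon,0)$-private. Such budgets add under adaptive composition.
- Selecting from a finite list with probability proportional to $\exp(-\epsilon\cdot\text{score}/2)$ is $(\epsilon,0)$-private if the score has sensitivity one (McSherry and Talwar, 2007).
- Gaussian noise of variance $S^2/(2\rho)$ makes a statistic of $\ell_2$ sensitivity $S$ satisfy $\rho$-zCDP, defined below. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy (Bun and Steinke, 2016).

After Zuo et al., the closest work is Ghassemi et al. (2022). They give sufficient observation times for estimating two parameters of a univariate process with exponential kernel. They protect whole clusters under random differential privacy, so their model and guarantee differ from ours. Neither paper proves a lower bound. Private minimax rates have been studied for independent samples, including densities (Barber and Duchi, 2014; Lalanne et al., 2023) and Cox regression (Hung and Yu, 2025). We know of no earlier private minimax rate for Hawkes processes.

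## 3 Differential Privacy for Hawkes Process

A dataset is a finite multiset of events $(t,i)\in(-1,T]\times\{1,\dots,d\}$, where $T\ge3$ is an integer.

**Definition 1 (Distance between Datasets).** The distance between two datasets is the least number of insertions and deletions that turns one into the other. Datasets at distance one are neighbors.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\mathbb P[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and measurable $E$. It satisfies $\rho$-zero-concentrated privacy ($\rho$-zCDP) if the Rényi divergence of each order $a>1$ between these two laws is at most $\rho a$.

For algorithms that read only bin counts, $(\epsilon,\delta)$-privacy is exactly the notion of Zuo et al. Our lower bounds therefore apply to every bin size. Section 4.5 transfers the upper bounds to bin counts.

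## 4 Differentially Private Estimation of Hawkes Process

We first construct statistics of small sensitivity and then build estimators from them. The proofs are in the appendix.

### 4.1 A Weighted Estimation Procedure

Let $\phi=(\phi_1,\dots,\phi_p)$ be orthonormal functions supported on $(0,1]$, with $|\phi(u)|_1\le L'\sqrt p$. The *histogram basis* $\phi_l=\sqrt p\,\mathbf 1_{((l-1)/p,\,l/p]}$ corresponds to $p$ lags. Piecewise Legendre polynomials of fixed degree on equal intervals also qualify.

**Assumption 1.** Fix $L\ge2$. The process is stationary and $1/L\le\eta_i\le L$. All row and column sums of the matrices $(\|h_{ij}\|_\infty)$ and $\sum_{k\ge0}A^k$ are at most $L$.

Every subcritical process with bounded $H$ and positive $\eta$ satisfies this for some $L$. In all statistical results we also assume, for a large enough constant $C_0$, that
$$T\ge C_0\,dp\log^5T,\qquad 1/T\le\epsilon\le1. \tag{1}$$

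Let $\Theta\in\mathbb R^{d\times dp}$ have entries $\Theta_{i,(j,l)}=\int h_{ij}\phi_l$, and let $H_\phi$ be the function with these coefficients. Put $U^*=[\Theta,\ \eta/\sqrt d]$. Schur's test gives $\|\Theta\|_{\rm op}\le L$, so $\|U^*\|_{\rm op}\le2L$. An estimate $\widehat U$ of $U^*$ defines estimates $\widehat\Theta,\widehat H,\widehat\eta$.

Define the recent counts, weights and features by
$$n_j(t)=N_j[t-1,t),\qquad w(t)=\Big(1-\frac{|n(t)|}{\kappa}\Big)_+,\qquad z(t)=\Big(\Big(\int\phi(t-u)N_j(du)\Big)_{j\le d},\ \sqrt d\Big).$$
Here $\kappa=\kappa_0\sqrt d$, with a constant $\kappa_0\ge1$ chosen in Lemma B.2. Our statistics are
$$G=\frac1T\int_0^T w\,zz^\top dt,\qquad B=\frac1T\sum_{\text{events }(t,i):\ t>0}w(t)\,e_i\,z(t)^\top .$$
The sum in $B$ omits every event that shares its time stamp with another. Ties have probability zero under the model, but privacy must cover them.

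**Lemma 1 (Sensitivity).** Every dataset has $\|G\|_{\rm op}\le9\kappa^2$. Let $\mathcal B=\{U:\|U\|_{\rm F}\le2L\sqrt d\}$. For all neighbors and all $U\in\mathcal B$,
$$|(UG-B)-(UG'-B')|_1\le S_1:=\frac{C_d\sqrt p}{T},\qquad \|B-B'\|_{\rm F}+\|G-G'\|_{\rm F}\le S_2:=\frac{C\sqrt{dp}}{T}.$$

### 4.2 Differentially Private Estimation of Bounded Parameters

We apply noisy projected gradient descent to $\frac12\operatorname{tr}(UGU^\top)-\langle U,B\rangle$. Early noise is forgotten geometrically, so most of the budget goes to the last iterations.

> **Algorithm 1.** Set $U_0=0$, $\tau=1/(9\kappa^2)$ and $K=\lceil C_d\log T\rceil$. For $k=1,\dots,K$:
> 1. Draw $\zeta_k$ with independent Laplace entries of scale $2(K-k+1)^2S_1/\epsilon$.
> 2. Set $U_k=\mathrm{Proj}_{\mathcal B}\big(U_{k-1}-\tau(U_{k-1}G-B+\zeta_k)\big)$.
>
> Output $\widehat U=U_K$.

**Theorem 1 (Privacy Guarantee).** Algorithm 1 is $(\epsilon,0)$-private.

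**Theorem 2 (Utility Guarantee).** Under Assumption 1, Algorithm 1 satisfies
$$\mathbb E\big[\|\widehat H-H\|^2+|\widehat\eta-\eta|^2\big]\le C_d\Big(\|H-H_\phi\|^2+\frac pT+\frac{p^2}{T^2\epsilon^2}\Big).$$
The expectation covers both the process and the algorithm.

### 4.3 Differentially Private Estimation of Low Rank Parameters

We now use the histogram basis and track the dependence on $d$. For $1\le r\le d$, let $\mathcal P(p,r)$ contain the processes satisfying Assumption 1 with $H=H_\phi$ and $\operatorname{rank}\Theta\le r$. Taking $r=d$ imposes no rank restriction. We perturb second moments, as in Dwork et al. (2014).

> **Algorithm 2.**
> 1. Add independent $\mathcal N(0,S_2^2/(2\rho))$ noise to all entries of $B$ and $G$, obtaining $\widetilde B$ and $\widetilde G$.
> 2. Set $\widehat U=\widetilde B\widetilde G^{-1}$ if this exists and has operator norm at most $4L$. Otherwise set $\widehat U=0$.
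> 3. Output $\widehat U$ and the function $\widehat H_r$ given by the rank $r$ truncated SVD of $\widehat\Theta$.

**Theorem 3 (Privacy Guarantee).** Algorithm 2 satisfies $\rho$-zCDP. For $\epsilon\le1$, $0<\delta\le1$ and $\rho=\epsilon^2/(9\log(e/\delta))$, it is $(\epsilon,\delta)$-private.

**Theorem 4 (Utility Guarantee).** On $\mathcal P(p,r)$, Algorithm 2 satisfies
$$\mathbb E\|\widehat U-U^*\|_{\rm op}^2+\frac1r\,\mathbb E\|\widehat H_r-H\|^2\le C\Big(\frac{dp}T+\frac{d^2p^2}{T^2\rho}\Big).$$

The $\ell_1$ sensitivity of $B$ is of order $d\sqrt p/T$. Replacing Gaussian noise by Laplace noise would thus cost an extra factor $d$ in the privacy term. This loss is avoidable.

**Theorem 5 (Pure Privacy in High Dimension).** There is an $(\epsilon,0)$-private algorithm that satisfies, on $\mathcal P(p,r)$,
$$\mathbb E\|\widehat\Theta-\Theta\|_{\rm op}^2+\frac1r\,\mathbb E\|\widehat H_r-H\|^2\le C\Big(\frac{dp}T+\frac{d^2p^2\log^{10}T}{T^2\epsilon^2}\Big).$$

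The algorithm repeatedly corrects an estimate by a sparse matrix plus a low rank matrix, halving the size of the correction in each round. Its scores are of inverse sensitivity type (Asi and Duchi, 2020; Hopkins et al., 2023). Repeated correction of large errors appears in query release (Steinke and Ullman, 2016).

### 4.4 Lower Bounds and Minimax Rates

The next theorem adapts the van Trees inequality (Gill and Levit, 1995) and the score attack (Cai et al., 2023) to one self-exciting trajectory.

**Theorem 6 (Lower Bound).** Let $\widehat H$ be $(\epsilon,\delta)$-private and put $\gamma^2=4(\epsilon^2+\delta)$, or let it satisfy $\rho$-zCDP and put $\gamma^2=\rho$. Then
$$\sup_{\mathcal P(p,r)}\mathbb E\|\widehat H-H\|^2\ge c\,r\min\Big\{\frac{dp}T+\frac{d^2p^2}{T^2\gamma^2},\ \frac1d\Big\}.$$

Let $\mathfrak M(\mathcal P)=\inf_{\widehat H}\sup_{\mathcal P}\mathbb E\|\widehat H-H\|^2$, where the infimum is over $(\epsilon,\delta)$-private estimators. Let $\mathcal P^\beta$ contain the processes satisfying Assumption 1 whose $h_{ij}$ have $\beta$-Hölder norm at most $L$ on $(0,1]$.

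**Corollary 7 (Minimax Rates).** Let $1/T\le\epsilon\le1$ and $0\le\delta\le\epsilon^2$.

(a) If (1) holds and $T\ge\max\{d^2p,\ d^{3/2}p/\epsilon\}$, then
$$c\,r\Big(\frac{dp}T+\frac{d^2p^2}{T^2\epsilon^2}\Big)\le\mathfrak M(\mathcal P(p,r))\le C\,r\Big(\frac{dp}T+\omega\,\frac{d^2p^2}{T^2\epsilon^2}\Big),$$
where $\omega=\min\{\log(e/\delta),\log^{10}T\}$. One may take $\omega=1$ if $C$ is replaced by $C_d$. For $\epsilon^2$-zCDP estimators, both bounds hold with $\omega=1$ and constants independent of $d$.

(b) For all $\beta>0$ and $T\ge C_d$, up to factors $c_d$ and $C_d$,
$$\mathfrak M(\mathcal P^\beta)\asymp T^{-2\beta/(2\beta+1)}+(T\epsilon)^{-2\beta/(\beta+1)}.$$

In particular, privacy leaves the nonparametric rate unchanged exactly when $\epsilon\gtrsim T^{-\beta/(2\beta+1)}$.

### 4.5 Bin Counts and the Empirical Objective

Given counts in bins of width $\Delta$, with $1/\Delta$ an integer, place each event uniformly and independently in its bin. Then run any of the algorithms above.

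**Proposition 8.** This preserves the privacy guarantees for every $\Delta$. It preserves the upper bounds in Corollary 7 if $\Delta\le T^{-13/\min(\beta,1)}$, where $\beta=1$ in part (a).

We finally consider the objective of Zuo et al., with arbitrary bins and no stochastic model. Let $X_1,\dots,X_n$ be the count vectors and $m=n-p$. For $p<k\le n$, let $Y$ have columns $X_k$ and let $Z$ have columns $(X_{k-1},\dots,X_{k-p},1)$. Their objective is
$$\mathcal L(U)=\frac1{2m^2}\|UZZ^\top-YZ^\top\|_{\rm F}^2,$$
and their assumption is $\|ZZ^\top/m\|_{\rm F}^2,\ \|YZ^\top/m\|_{\rm F}^2\le R$. This forces $R\ge1$.

**Theorem 9 (Empirical Utility Guarantee).** Let $\mathcal C$ be compact and convex, with $\|U\|_{\rm op}\le b$ and $\|U\|_*\le b_*$ on $\mathcal C$. For $0<\epsilon,\delta\le1$, there is an algorithm that is $(\epsilon,\delta)$-private on all count sequences and has the following property. If the assumption above holds and $|X_n|^2\le m\sqrt R$, then
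$$\mathbb E\mathcal L(\widehat U)-\min_{\mathcal C}\mathcal L\le C\,b_*(1+b)R^{3/4}\,\frac{\sqrt{dp\log(e/\delta)}}{\epsilon}\sqrt{\frac p{n-p}}.$$

A Frobenius ball of radius $b$ has $b_*=\sqrt d\,b$. For $b\ge1$ and fixed $R$, this improves the first bound of Zuo et al. by the factor $\sqrt{p/(n-p)}$. A nuclear ball has $b_*=b$.

Some condition on the last bin is needed. Take $d=p=1$, let $X_1,\dots,X_{n-2}$ alternate between $0$ and $1$, and set $X_{n-1}=x\in\{0,1\}$ and $X_n=n$. Then
$$ZZ^\top/m\to\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix},\qquad YZ^\top/m\to(x,\,3/2).$$
These two neighbors satisfy the assumption with $R=4$ for large $n$, but their minimizers tend to $(-3,3)$ and $(1,1)$. On the ball of radius $5$, no algorithm with fixed $\epsilon$ and $\delta<1$ has vanishing excess loss on both.

## 5 Conclusion and Discussion

We have determined how the cost of protecting one event depends on observation time, dimension, rank and smoothness. Several questions remain.

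For growing $d$, the $(\epsilon,\delta)$ bounds differ by logarithmic factors, and the algorithm of Theorem 5 is not efficient. We do not claim sharpness below the observation times in Corollary 7(a). Proposition 8 needs very fine bins, and we have not determined the statistical rate for coarse ones. Unbounded memory is also not covered.

## A Proof of Lemma 1 and Theorems 1 and 3

Fix $u$ and let $J=\{t\in(u,u+1]\cap(0,T]:w(t)>0\}$. On $J$ we have $|n(t)|<\kappa$, so $|z|\le C\kappa\sqrt p$ and $|z|_1\le C_d\sqrt p$. We use two facts.

(i) The untied events in $J$ have a count vector of norm at most $\kappa+1$. Indeed, if $t$ is the last of them, the others are counted by $n(t)$.

(ii) For every unit vector $y$, $\|y^\top z\|_{L^2(J)}\le3\kappa$. To see this, note that finitely many windows $[t-1,t)$ with $t\in J$ cover all events affecting $z$ on $J$. The earliest and latest of these windows cover the others. So these events have a count vector $v$ with $|v|\le2\kappa$. Writing $y_j\in\mathbb R^p$ for the blocks of $y$, orthonormality gives $\|y^\top z\|_{L^2(J)}\le\sum_jv_j|y_j|+\sqrt d\le3\kappa$.

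Applying (ii) to each unit interval gives $\|G\|_{\rm op}\le9\kappa^2$. Since $\|Q\|_{\rm F}^2\le\|Q\|_{\rm op}\operatorname{tr}Q$ for $Q\succeq0$, it also gives $\|\int_Jzz^\top\|_{\rm F}\le C\kappa^2\sqrt p$.

Now insert an event $(u,j)$. Then $0\le w-w'\le1/\kappa$ and $z'=z+\chi$, where $\chi(t)$ equals $\phi(t-u)$ in block $j$ and is zero elsewhere. Hence
$$T(G'-G)=\int_J(w'-w)zz^\top+\int_Jw'(\chi z'^\top+z\chi^\top).$$
The first term has Frobenius norm at most $C\kappa\sqrt p$. So does the second, by Bessel's inequality $\|\int\chi g^\top\|_{\rm F}^2\le\int|g|^2$.

In $TB$, at most one term at time $u$ appears or disappears, and its norm is at most $C\kappa\sqrt p$. Each untied event in $J$ changes its row by $|w'z'-wz|\le|z|/\kappa+|\chi|\le C\sqrt p$. By (i), these changes have total Frobenius norm at most $C\kappa\sqrt p$. This gives $S_2$.

For $S_1$, at most $C_d$ terms of $TB$ change, each by at most $C_d\sqrt p$ in $\ell_1$. Applying (ii) to the rows of $U$ gives
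$$T|U(G'-G)|_1\le C_d\sqrt p\int_J\big(|Uz|_1+|U\chi|_1\big)\le C_d\sqrt p.$$

Theorem 1 follows by composition, since $\sum_{k\ge1}1/(2k^2)<1$. Theorem 3 follows from the Gaussian mechanism. ∎

## B Auxiliary Lemmas

The clusters form a Poisson process, whose intensity measure we denote by $\nu$. For $f=(f_j)$, write $f(\Gamma)=\sum_{(u,j)\in\Gamma}f_j(u)$. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): a Poisson process $\Pi$ with intensity $\nu$ satisfies $\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb EF(x,\Pi+\delta_x)\,\nu(dx)$.

**Lemma B.1.** Let $\alpha=1/(4L^2)$. Then $\mathbb Ee^{\alpha|\Gamma_{t,i}|}\le2$, and for $f\ge0$,
$$\int e^{\alpha|\Gamma|}f(\Gamma)\,d\nu\le C\sum_j\int f_j. \tag{2}$$
For bounded $f$ of compact support, let $\|f\|_2^2=\sum_j\int f_j^2$. For $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_j\int f_j\,(dN_j-\Lambda_jdt)\Big|\le C\big(\|f\|_2\sqrt x+\|f\|_\infty x\big). \tag{3}$$

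*Proof.* The vector $v=\sum_k(A^\top)^k\mathbf 1$ has entries in $[1,L]$ and satisfies $A^\top v=v-\mathbf 1$. Exponential moments of clusters truncated at successive generations follow the iteration $m_i\mapsto\exp(\alpha+\sum_kA_{ki}(m_k-1))$, starting from $1$. This iteration preserves the bound $m_i\le1+2\alpha v_i$, because
$$\alpha+2\alpha(v_i-1)\le2\alpha v_i-2\alpha^2v_i^2\le\log(1+2\alpha v_i).$$
Hence $\mathbb Ee^{\alpha|\Gamma_{t,i}|}\le\bar m:=1+1/(2L)$.

Applying the Mecke formula along an ancestral line gives
$$\mathbb E\big[e^{\alpha|\Gamma_{t,i}|}\,\#\{\text{type }j\text{ points in generation }k\}\big]\le\bar m^{k+1}(A^k)_{ji}.$$
The vector $v'=\sum_kA^k\mathbf 1$ satisfies $Av'\le(1-1/L)v'$, so $\sum_i(A^k)_{ji}\le L(1-1/L)^k$. Also $\bar m(1-1/L)\le1-1/(2L)$. Integrating over the root time and summing over $i$ and $k$ proves (2).

The centered sum in (3) has log-Laplace transform $\int(e^{sf(\Gamma)}-1-sf(\Gamma))\,d\nu$. By (2) and $f(\Gamma)^2\le|\Gamma|\,f^2(\Gamma)$, this is at most $Cs^2\|f\|_2^2$ when $|s|\le\alpha/(2\|f\|_\infty)$. Chernoff's bound gives (3). ∎

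Let $\mu=\Lambda\otimes\int\phi$. Since $\Lambda_j\le L^2$, we have $|\mu|\le L^2\sqrt d$. Define
$$S=\begin{pmatrix}I&-\mu/\sqrt d\\0&1/\sqrt d\end{pmatrix},\qquad\bar z=Sz,\qquad\bar G=SGS^\top .$$
Then $\|S\|_{\rm op}\le C$. The first $dp$ coordinates of $\bar z$ are centered, and the last equals one.

**Lemma B.2.** For a large enough constant $\kappa_0$, we have $\mathbb E[w\bar z\bar z^\top]\succeq cI$. Also $\mathbb E[(1+\lambda_i)\bar z\bar z^\top]\preceq CI$ for all $i$.

*Proof.* For a unit vector $y$ with last coordinate $y_0$, write $y^\top\bar z=y_0+X$. Here $X$ is a centered sum as in (3), with $\|f\|_2^2=1-y_0^2$. Its variance is $\int f(\Gamma)^2d\nu$. This is at most $C\|f\|_2^2$ by (2), and singleton clusters alone contribute at least $L^{-1}e^{-L}\|f\|_2^2$. Thus $\mathbb E(y^\top\bar z)^2\ge c$.

Let $Y=n_j(t)-\Lambda_j$, the centered sum of an indicator $g$. The cumulant formula for Poisson integrals gives
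$$\mathbb EX^2Y^2=\int f(\Gamma)^2g(\Gamma)^2d\nu+\mathbb EX^2\,\mathbb EY^2+2(\mathbb EXY)^2\le C,$$
because $f(\Gamma)^2g(\Gamma)^2\le|\Gamma|^3f^2(\Gamma)$. Hence $\mathbb E[(1+n_j^2)(y^\top\bar z)^2]\le C$. The claims follow from $1-w\le(1+|n|^2/d)/\kappa_0$ and $\lambda_i\le L+\sum_j\|h_{ij}\|_\infty n_j$. ∎

**Lemma B.3.** Let $\ell=\lceil C_1\log T\rceil$ with $C_1$ large. There is an event $\mathcal E$ of probability at least $1-T^{-20}$ on which:

(a) every cluster meeting $[-1,T]$ has at most $\ell$ points, and $N_j(k-1,k]\le\ell$ for all $j$ and $0\le k\le T$;

(b) $\bar G\succeq cI$, and $\|\int_0^T\bar z\bar z^\top(dt+\lambda_idt+dN_i)\|_{\rm op}\le CT$ for all $i$.

*Proof.* By (2) and (3), part (a) fails with probability at most $T^{-30}$.

For each matrix in (b), taken without the factor $1/T$, let $Q_k$ be the contribution of $(k-1,k]$. Reset $Q_k$ to zero if a count bound in (a) fails on $(k-2,k]$. Then $Q_k$ depends only on $(k-2,k]$ and $0\preceq Q_k\preceq Cdp\ell^3I$. Lemma B.2 gives $\mathbb EQ_k\preceq CI$. For $\bar G$ it also gives $\mathbb EQ_k\succeq cI$, since $w|\bar z|^2\le Cdp$ and a reset has probability at most $T^{-30}$.

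Recompute $Q_k$ after deleting all clusters with more than $\ell$ points. This changes nothing under (a), and changes the mean by at most $Cdp\ell^3T^{-30}$. The remaining clusters have diameter below $\ell$. So the new $Q_k$ are independent within each residue class modulo $\ell+2$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent $q\times q$ matrices $0\preceq Q_k\preceq bI$, the condition $\sum\mathbb EQ_k\succeq sI$ implies $\sum Q_k\succeq sI/2$, and $\sum\mathbb EQ_k\preceq sI$ implies $\sum Q_k\preceq2sI$, each except with probability $qe^{-s/(8b)}$. In each residue class $s/b\ge cT/(dp\ell^4)$. Condition (1) and a union bound finish the proof. ∎

**Lemma B.4.** Let $\bar M=T^{-1}\int_0^Tw\,(dN-\lambda dt)\,\bar z^\top$. Then $\mathbb E[\|\bar M\|_{\rm op}^2\mathbf 1_{\mathcal E}]\le Cdp/T$. The same holds for the matrix $\bar M_1$ defined with $1$ in place of $w$.

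*Proof.* We use self-normalization, as in Bercu and Touzi (2008). For unit vectors $x,y$ and $s>0$, put $g_i=x_iw\,y^\top\bar z$ and $f_i=sg_i-s^2g_i^2/2$. The stochastic exponential $\exp\sum_i\big(\int f_i\,dN_i-\int(e^{f_i}-1)\lambda_idt\big)$ has mean at most one. Since $e^{a-a^2/2}\le1+a+a^2/2$ for all real $a$,
$$\mathbb E\exp\Big(sT\,x^\top\bar My-\frac{s^2}2\sum_i\int_0^Tg_i^2(dN_i+\lambda_idt)\Big)\le1.$$
On $\mathcal E$ the last sum is at most $CT$. Therefore $\mathbb P(x^\top\bar My>a,\ \mathcal E)\le e^{-cTa^2}$. Take a union bound over $1/4$-nets of the two spheres, which give at most $9^{d+dp+1}$ pairs, and integrate the tail. ∎

## C Proof of Theorem 2

Let $\xi=\lambda-U^*z=\int(H-H_\phi)(t-u)N(du)$. Then $B-U^*G=M+D$ almost surely, where
$$M=\frac1T\int_0^Tw\,(dN-\lambda dt)z^\top,\qquad D=\frac1T\int_0^Tw\,\xi z^\top dt.$$
The martingale isometry gives $\mathbb E\|M\|_{\rm F}^2\le C_dp/T$. Cauchy–Schwarz in each row gives $\|D\|_{\rm F}^2\le\|G\|_{\rm op}T^{-1}\int_0^T|\xi|^2$. By (2), it follows that $\mathbb E\|D\|_{\rm F}^2\le C_d\|H-H_\phi\|^2$.

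On $\mathcal E$ we have $G=S^{-1}\bar GS^{-\top}\succeq cI$, so $\|I-\tau G\|_{\rm op}\le q:=1-c_d$. Projection is nonexpansive and $U^*\in\mathcal B$. Hence, on $\mathcal E$,
$$\|U_K-U^*\|_{\rm F}\le q^K\|U^*\|_{\rm F}+\tau\sum_{k=1}^Kq^{K-k}\big(\|M+D\|_{\rm F}+\|\zeta_k\|_{\rm F}\big).$$
We have $q^K\le1/T$ and $(\mathbb E\|\zeta_k\|_{\rm F}^2)^{1/2}\le C_d(K-k+1)^2p/(T\epsilon)$. Since $\sum_jq^j(j+1)^2\le C_d$, Minkowski's inequality gives the claimed bound for $\mathbb E[\|U_K-U^*\|_{\rm F}^2\mathbf 1_{\mathcal E}]$. The complement of $\mathcal E$ contributes at most $C_dT^{-20}$. Finally, $\|\widehat H-H\|^2=\|\widehat\Theta-\Theta\|_{\rm F}^2+\|H-H_\phi\|^2$. ∎

## D Proof of Theorem 4

Let $\Xi_1,\Xi_2$ be the noise added to $B,G$. Here $\xi=0$, so $(B-U^*G)S^\top=\bar M$ and
$$\widetilde B\widetilde G^{-1}-U^*=\big(\bar M+(\Xi_1-U^*\Xi_2)S^\top\big)\big(\bar G+S\Xi_2S^\top\big)^{-1}S.$$
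On $\mathcal E$, the inverse has norm at most $C$ when $\|\Xi_2\|_{\rm op}$ is below a small constant. The reset to zero never increases the error, and it keeps the error at most $6L$. Whether or not $\Xi_2$ is small, we therefore have on $\mathcal E$
$$\|\widehat U-U^*\|_{\rm op}\le C\big(\|\bar M\|_{\rm op}+\|\Xi_1\|_{\rm op}+\|\Xi_2\|_{\rm op}\big).$$
The Gaussian matrices satisfy $\mathbb E\|\Xi_k\|_{\rm op}^2\le Cdp\,S_2^2/\rho$. Lemma B.4 now gives the operator norm bound.

The truncated SVD is within $2\|\widehat\Theta-\Theta\|_{\rm op}$ of $\Theta$, and the difference has rank at most $2r$. Thus $\|\widehat H_r-H\|^2\le8r\|\widehat\Theta-\Theta\|_{\rm op}^2$. ∎

## E Proof of Theorem 5

**Step 1: pair statistics.** Release $\widehat\Lambda_j=(N_j(0,T]+\mathrm{Lap}(3/\epsilon))/T$, clipped to $[0,L^2]$. This uses budget $\epsilon/3$, and (2) gives
$$\mathbb E|\widehat\Lambda-\Lambda|^2\le C\big(d/T+d/(T\epsilon)^2\big). \tag{4}$$
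Let $\widehat N$ be the signed measure $N-\widehat\Lambda\,dt$ restricted to $(-1,T]$. Let $\psi$ be either the histogram basis $\phi$ or the tent family $\vartheta_l(x)=\sqrt p\,(1-|px-l|)_+$, $|l|<p$. We will release both matrices
$$P_\psi(N)_{i,(j,l)}=\iint\psi_l(t-u)\,\widehat N_i(dt)\widehat N_j(du).$$

Put $a=C_2\ell^2\sqrt{dp}$ with $C_2$ large. For arrays of any shape, define
$$\Omega_k=\{x_1+x_2:\ |x_1|_1\le ka,\ \|x_2\|_{\rm F}\le\sqrt k\,a\}.$$
Let $v(t)=(\int\psi_l(t-u)\widehat N_j(du))_{j,l}$. Given $\widehat\Lambda$, call a dataset *regular* if:

- it satisfies the count bounds of Lemma B.3(a); and
- $\sum_{m=1}^k\pm v(t_m)\in\Omega_k$ for all $k$, all signs, and all $t_1,\dots,t_k\in(-1,T]$ with at most $2\ell$ in each interval $(q-1,q]$, $q\in\mathbb Z$.

The second condition is required for both families $\psi$ and their reflections $\psi(-\cdot)$.

If $N$ and $N'$ are regular and at distance at most $k$, then
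$$P_\psi(N')-P_\psi(N)\in2\Omega_k. \tag{5}$$
Indeed, with $D=N'-N$, the difference is the integral of $\psi(t-u)$ against $D(dt)\widehat N'(du)+\widehat N(dt)D(du)$. Suppose $k_i$ events of type $i$ change. Row $i$ of the first term lies in $\Omega_{k_i}$, by regularity of $N'$. Column block $j$ of the second lies in $\Omega_{k_j}$, by regularity of $N$ for the reflected family. Concatenating the rows, or the blocks, puts each term in $\Omega_k$.

**Step 2: the process is regular.** We show that, outside an event of probability $CT^{-20}$, $N$ is regular for every $\widehat\Lambda$ with $|\widehat\Lambda-\Lambda|\le1$. Lemma B.3 gives the count bounds.

Replacing $\widehat\Lambda$ by $\Lambda$ changes each $v(t)$ by at most $C\sqrt{dp}$ in $\ell_1$. Next, round the times to a grid of mesh $1/(dp)$. The function
$$o(x)=\sup_{|y-x|\le1/(dp)}|\psi(y)-\psi(x)|_1$$
is at most $C\sqrt p$. Its integral is at most $C\sqrt p/d$, because each $\psi_l$ has total variation $2\sqrt p$. Apply (3) to the translate of $o$ at each grid point. With probability at least $1-T^{-20}$, rounding then changes every $v(t)$ by at most $C\ell\sqrt p$ in $\ell_1$. Both changes are absorbed by increasing $C_2$. We may thus assume grid times and $\widehat\Lambda=\Lambda$.

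Suppose $k\le dp$, and let $x=\sum_m\pm v(t_m)$. If $\sigma$ has $k$ nonzero entries, each $\pm1$, then $\sigma^\top x$ is a centered sum as in (3). At most $C\ell$ of the $k$ translates overlap, so $\|f\|_2^2\le C\ell k^2$ and $\|f\|_\infty\le C\ell\sqrt p$. There are at most $T^{Ck}$ choices of times, signs and $\sigma$. By a union bound, with probability at least $1-T^{-20}$, the $k$ largest absolute entries of every such $x$ sum to at most
$$C\ell^2k(\sqrt k+\sqrt p)\le C\ell^2k\sqrt{dp}.$$

Each remaining entry is then at most $C\ell^2(\sqrt k+\sqrt p)$ in absolute value. The squares of these entries sum to at most $C\ell^4k\,dp$. For $k\ge p$, this holds because there are at most $2dp$ entries. For $k<p$, it follows from $|x|_1\le Ck\,d\ell\sqrt p$. This gives the required decomposition.

If $k>dp$, split the times into at most $2k/(dp)$ groups of size at most $dp$. By the decomposition just proved, each group sum has $\ell_1$ norm at most $C\ell^2(dp)^{3/2}$. Hence $|x|_1\le C\ell^2k\sqrt{dp}$, which again suffices.

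**Step 3: small nets.** For $1\le s\le k\le T^5$, the set $2\Omega_k$ in (5) has an operator norm net $\mathcal N(k,s)$ with
$$\text{radius}\le4(k/s)\,a\sqrt{dp}+1,\qquad\log|\mathcal N(k,s)|\le C_3s\log T. \tag{6}$$
To see this, take $2(x_1+x_2)\in2\Omega_k$ and remove the $s$ largest absolute entries of $x_1$. The remainder has Frobenius norm at most $4ka/\sqrt s$. Removing its leading $\lfloor s/(dp)\rfloor$ singular components leaves operator norm at most $4ka\sqrt{dp}/s$. The two removed matrices are described by at most $s$ indices and $Cs$ real numbers of size polynomial in $T$. Rounding these numbers proves (6).

**Step 4: the mechanism.** Let $J=\lceil\log_2(2d^2p)\rceil$ and $\epsilon'=\epsilon/(3J+3)$. For $0\le j\le J$, set
$$s_j=2^{J-j},\qquad k_j=\lceil2(C_3+20)s_j\log T/\epsilon'\rceil.$$
By (1), $s_j\le k_j\le T^5$. On regular datasets, $P_\psi$ has at most $s_0$ entries, each of size polynomial in $T$. For $C_3$ large, these matrices have a net $\mathcal Y_0$ of radius $\tau_0=1$ with $\log|\mathcal Y_0|\le C_3s_0\log T$.

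In round $j$, the score of $y\in\mathcal Y_j$ is the distance from the input to the set
$$\{N'\text{ regular}:\ \|P_\psi(N')-y\|_{\rm op}\le\tau_j\},$$
capped at $k_j+1$. Select $y_j$ by the exponential mechanism with budget $\epsilon'$. For $j<J$, put $\mathcal Y_{j+1}=y_j+\mathcal N(k_j,s_{j+1})$, and let $\tau_{j+1}$ be $\tau_j$ plus the radius of this net. Output $y_J$.

The scores have sensitivity one on all inputs, and the lists depend only on earlier outputs. Releasing $\widehat\Lambda$ and both matrices is therefore $(\epsilon,0)$-private.

Suppose $N$ is regular and $\mathcal Y_j$ contains a point of score zero, as $\mathcal Y_0$ does. Then $y_j$ has score at most $k_j$, except with probability $|\mathcal Y_j|e^{-\epsilon'k_j/2}\le T^{-20}$. In that case, (5) shows that $\mathcal Y_{j+1}$ also contains a point of score zero. So, except with probability $(J+1)T^{-20}$,
$$\|y_J-P_\psi(N)\|_{\rm op}\le\tau_J+4k_Ja\le C\,dp\log^5T/\epsilon. \tag{7}$$

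**Step 5: recovering $\Theta$.** Let $\hat z$ be $v$ for the family $\phi$. Put $B^\circ=P_\phi(N)=\int\widehat N(dt)\hat z^\top$ and $G^\circ=\int_{\mathbb R}\hat z\hat z^\top dt$. Direct integration gives
$$G^\circ_{(i,l),(j,l')}=p^{-1/2}P_\vartheta(N)_{i,(j,l'-l)}.$$
A block Toeplitz matrix with blocks $Q_l$, $|l|<p$, has norm at most
$$\sup_x\Big\|\sum_lQ_le^{\mathrm ilx}\Big\|_{\rm op}\le\sqrt{2p}\,\big\|[Q_{1-p},\dots,Q_{p-1}]\big\|_{\rm op}.$$
So Step 4 yields estimates $\widetilde B,\widetilde G$ of $B^\circ,G^\circ$, both with error of the order in (7). Set $\widehat\Theta=\widetilde B\widetilde G^{-1}$, reset to zero as in Algorithm 2.

Work on $\mathcal E\cap\{|\widehat\Lambda-\Lambda|\le1\}$. On $(0,T]$ we have $\hat z=S'\bar z$, where $S'=[I,\ (\Lambda-\widehat\Lambda)\otimes\int\phi]$. Since $I\preceq S'S'^\top\preceq2I$, Lemma B.3 gives $G^\circ\succeq cTI$ and $|\int_0^T\hat z|\le CT$. On the same interval, $\lambda-\widehat\Lambda=\Theta\hat z+(I-A)(\Lambda-\widehat\Lambda)$. Therefore
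$$B^\circ-\Theta G^\circ=T\bar M_1S'^\top+(I-A)(\Lambda-\widehat\Lambda)\int_0^T\hat z^\top dt+Q.$$
Here $Q$ comes from $(-1,0]\cup(T,T+1]$, and the count bounds give $\|Q\|_{\rm op}\le Cdp\ell^2$. Arguing as in Appendix D, whenever (7) holds,
$$\|\widehat\Theta-\Theta\|_{\rm op}\le C\Big(\|\bar M_1\|_{\rm op}+|\widehat\Lambda-\Lambda|+\frac{dp\log^5T}{T\epsilon}\Big).$$
The error is always bounded by a constant, so this inequality also holds when $|\widehat\Lambda-\Lambda|>1$. Lemma B.4, (4) and the SVD argument of Appendix D complete the proof. ∎

## F Proof of Theorem 6 and Corollary 7

**Step 1: Hellinger stability.** Let $\mathsf h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The output laws on neighbors satisfy $\mathsf h\le\gamma$. For zCDP, this follows from $\mathsf h^2\le\mathrm{KL}\le\rho$. For $(\epsilon,\delta)$-privacy, let $f,g$ be the two densities. On $\{f\ge g\}$,
$$(\sqrt f-\sqrt g)^2\le2(f-e^\epsilon g)_++2(e^{\epsilon/2}-1)^2g.$$
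Integrating this and the symmetric bound gives $\mathsf h^2\le4\delta+2\epsilon^2$.

By the triangle inequality and Cauchy–Schwarz, output laws $P,Q$ on datasets at distance at most $k$ satisfy
$$|\mathbb E_PF-\mathbb E_QF|\le k\gamma\,(2\mathbb E_PF^2+2\mathbb E_QF^2)^{1/2}. \tag{8}$$

**Step 2: the prior.** Take any basis as in Section 4.1 whose elements are nonnegative with disjoint supports. Let $0<a\le1/(2L'd\sqrt p)$. Let the first $r$ rows of $\Theta$ range over $[0,a]^{dp}$, set the other rows to zero, and take $H=H_\phi$ and $\eta=\mathbf 1-A\mathbf 1$. Then $h_{ij}\le1/(2d)$, Assumption 1 holds, and $\Lambda=\mathbf 1$.

Give the free entries independent densities $(2/a)\sin^2(\pi x/a)$, whose Fisher information is $4\pi^2/a^2$. We claim that each of the first $r$ rows has Bayes risk at least
$$c\min\Big\{\frac{dp}T+\frac{d^2p^2}{T^2\gamma^2},\ a^2dp\Big\}. \tag{9}$$
We may project the estimator onto the parameter box. Fix a row $\theta$ with index $i\le r$. Its estimate satisfies $|\hat\theta-\theta|^2\le a^2dp$.

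Let $N^\circ$ consist of the clusters rooted after $-T$. It is a Hawkes process with empty history before $-T$. Apply Lemma B.3 to $(-T,T]$, using stationarity. On the resulting event, $N^\circ=N$ on $(-T+\ell,T]$. Running the estimator on $N^\circ$ restricted to $(-1,T]$ therefore changes the row's Bayes risk by at most $a^2dp\,T^{-20}$.

Call this new risk $\mathcal R^2$, and put $\mathcal R_+=\mathcal R+a\sqrt{dp}\,T^{-4}$. The minimum in (9) is at least $a^2dp/T$, so it suffices to prove (9) for $\mathcal R_+^2$.

**Step 3: the score.** Let $y(t)$ be the first $dp$ coordinates of $\bar z(t)$, computed from $N^\circ$. The intensity of $N_i^\circ$ is $\lambda_i=1+\theta^\top y\ge1/2$, and the formula for $y$ does not involve $\Theta$. The score for $\theta$ is thus
$$\mathcal S=\int_{-T}^T\frac y{\lambda_i}\,(dN_i^\circ-\lambda_idt),\qquad\mathbb E|\mathcal S|^2\le Cdp\,T.$$
This uniform bound and Fubini's theorem show that $\mathbb E_\Theta\hat\theta_k$ is absolutely continuous in $\theta_k$, with derivative $\mathbb E_\Theta[(\hat\theta_k-\theta_k)\mathcal S_k]$. Integration by parts against the prior, followed by Cauchy–Schwarz, gives
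$$dp\le\mathcal D+2\pi\mathcal R\sqrt{dp}/a,\qquad\mathcal D:=\mathbb E\langle\hat\theta-\theta,\mathcal S\rangle\le C\mathcal R\sqrt{dp\,T}. \tag{10}$$

**Step 4: inserting a cluster.** Label each type $i$ event as a root or a non-root. The two labels have intensities $\eta_i$ and $\lambda_i-\eta_i$, which depend only on the unlabeled past. The product form of the likelihood shows that, given $N^\circ$, an event at $t$ is a root with probability $\eta_i/\lambda_i(t)$. The Mecke formula for the clusters then gives, for nonnegative or integrable $\Phi$,
$$\mathbb E\int_{-T}^T\frac{\Phi(t,N^\circ)}{\lambda_i(t)}N_i^\circ(dt)=\int_{-T}^T\mathbb E\,\Phi(t,N^\circ+\Gamma_{t,i})\,dt. \tag{11}$$
Here $\Gamma_{t,i}$ is independent of $N^\circ$ given $\Theta$.

Put $F_t=\langle\hat\theta-\theta,y(t)\rangle$. By (11),
$$\mathcal D=\int_{-T}^T\mathbb E\big[F_t(N^\circ+\Gamma_{t,i})-F_t(N^\circ)\big]dt.$$
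Adding $\Gamma_{t,i}$ leaves $y(t)$ unchanged and moves the dataset by at most $|\Gamma_{t,i}|$. Apply (8) conditionally on $\Theta,N^\circ,\Gamma_{t,i}$. Then use Cauchy–Schwarz, the bound $\mathbb E|\Gamma_{t,i}|^2\le C$, and (11) for $F_t^2$. This gives
$$\mathcal D\le C\gamma\sqrt T\,\Big(\mathbb E\big[|\hat\theta-\theta|^2\|W\|_{\rm op}\big]\Big)^{1/2},\qquad W=\int_{-T}^Tyy^\top(dt+dN_i^\circ).$$

On the event of Lemma B.3, the first $\ell+1$ unit intervals contribute at most $Cdp\ell^4\le CT$ to $\|W\|_{\rm op}$. Afterwards $N^\circ$ and $N$ have the same features, so $\|W\|_{\rm op}\le CT$ on this event. Also, (3) and $N^\circ\le N$ give $\mathbb E\|W\|_{\rm op}^2\le C(dp\,T)^2\le CT^4$. The complementary event thus contributes at most $Ca^2dp\,T^{-8}$ to the expectation. Hence $\mathcal D\le C\gamma T\mathcal R_+$.

Combining this with (10),
$$dp\le C\mathcal R_+\big(\min\{\sqrt{dp\,T},\ \gamma T\}+\sqrt{dp}/a\big).$$
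This proves (9). Theorem 6 follows by taking histograms and $a=1/(2d\sqrt p)$, and summing over the $r$ rows.

**Proof of Corollary 7.** Part (a) combines Theorems 1–6.

For (b), take $p\asymp\min\{T^{1/(2\beta+1)},(T\epsilon)^{1/(\beta+1)}\}$, which satisfies (1) for $T\ge C_d$. Piecewise polynomials of degree $\lceil\beta\rceil-1$ give $\|H-H_\phi\|^2\le C_dp^{-2\beta}$. Theorem 2 then gives the upper bound.

For the lower bound, let $\varphi\ge0$ be smooth and compactly supported in $(0,1)$, with $\int\varphi^2=1$. Use $\phi_l(u)=\sqrt p\,\varphi(pu-l+1)$ and $a=c_dp^{-\beta-1/2}$. The parameter box lies in $\mathcal P^\beta$, and (9) is at least $c_dp^{-2\beta}$. ∎

## G Proof of Proposition 8

For neighboring count sequences, place the common events identically. The resulting datasets are neighbors. Averaging over the placements preserves $(\epsilon,\delta)$-privacy. It preserves zCDP by joint quasi-convexity of Rényi divergence.

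The losses are bounded by $Cr$ or $C_d$. So it suffices to show that resampling within bins changes the law of the data by at most $CT^{-3}$ in total variation. As in Appendix F, we may work with $N^\circ$ on $(-T,T]$. Its likelihood relative to unit rate Poisson processes is
$$\mathsf L=\exp\sum_i\Big(\int\log\lambda_i\,dN_i^\circ-\int(\lambda_i-1)\,dt\Big).$$
Under the Poisson law, the resampled process $N^\dagger$ is a conditionally independent copy given the counts. By Jensen's inequality, the total variation distance is thus at most $\mathbb E(1-\mathsf L(N^\dagger)/\mathsf L(N^\circ))_+$, with the expectation under the Hawkes law.

Let $E$ be the set of positive lags within $2\Delta$ of $\{0,1/p,\dots,1\}$. For $\mathcal P^\beta$, take $p=1$ here. By (2) and Cauchy–Schwarz, the expected number of pairs of events with lag in $E$ is at most
$$\sum_{i,j}\int_{-T}^T\mathbb E[\lambda_i(t)N_j(t-E)]\,dt\le CTd^2\sqrt{p\Delta}\le CT^{-3}.$$
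By Markov's inequality, there are more than $T^5$ events with probability at most $CT^{-3}$.

Outside these two exceptional events, resampling changes each value $h_{ij}(t-u)$ by at most $C\Delta^{\min(\beta,1)}$. It changes each event's contribution to $\sum_i\int\lambda_i$ by at most $L\Delta$. Since $\lambda_i\ge1/L$, it changes $\log\mathsf L$ by at most $CT^{10}\Delta^{\min(\beta,1)}\le CT^{-3}$. ∎

## H Proof of Theorem 9

Stack $Y$ above $Z$ to form $W(X)$, and let $\Sigma(X)=WW^\top/m$. The set
$$\mathcal X=\{X\in\mathbb R^{d\times n}:\|\Sigma(X)\|_{\rm F}^2\le7R\}$$
is closed and convex, since it is a sublevel set of the Schatten 4-norm of an affine map. It contains every sequence satisfying the hypotheses. Indeed, $YY^\top$ is dominated by the first diagonal block of $ZZ^\top$ plus $X_nX_n^\top$, so $\|YY^\top/m\|_{\rm F}\le2\sqrt R$.

First project the input onto $\mathcal X$. Projections of neighbors are at Euclidean distance at most one, so $\|W-W'\|_{\rm F}\le\sqrt{p+1}$. On $\mathcal X$ we have $\|W\|_{\rm op}^2\le m\sqrt{7R}$. Hence $\Sigma$ has Frobenius sensitivity at most $CR^{1/4}\sqrt{p/m}$.

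Apply the Gaussian mechanism with $\rho=\epsilon^2/(9\log(e/\delta))$. Let $\widetilde\Sigma$ be a matrix nearest to its output in operator norm, among those of operator norm at most $\sqrt{7R}$. This at most doubles the error. For inputs in $\mathcal X$, the error $\varepsilon_0=\|\widetilde\Sigma-\Sigma\|_{\rm op}$ therefore satisfies
$$\mathbb E\varepsilon_0\le CR^{1/4}\sqrt{p/m}\,\sqrt{dp\log(e/\delta)}/\epsilon.$$

Let $\widetilde{\mathcal L}$ be the objective built from the blocks of $\widetilde\Sigma$, and let $\widehat U$ minimize it over $\mathcal C$. We have $\nabla\mathcal L(U)=(U\Sigma_{ZZ}-\Sigma_{YZ})\Sigma_{ZZ}^\top$, so on $\mathcal C$,
$$\|\nabla\mathcal L-\nabla\widetilde{\mathcal L}\|_{\rm op}\le C(1+b)\sqrt R\,\varepsilon_0.$$
The excess loss is at most the oscillation of $\mathcal L-\widetilde{\mathcal L}$ on $\mathcal C$. Since $\mathcal C$ is convex with nuclear diameter at most $2b_*$, this oscillation is at most $Cb_*(1+b)\sqrt R\,\varepsilon_0$. Taking expectations completes the proof. ∎
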